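# Differentiating a regularization method for zeros of monotone operators: a sharp curvature bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized forward-backward method converges strongly to a zero of $A+B$ that is selected by a contraction. We keep the operators fixed, let the contraction vary in a $C^1$ family, and ask whether the derivatives of the iterates converge to the derivative of the selected zero. Under the control conditions of Cholamjiak *et al.* (J. Inequal. Appl. 2015:220, 2015), with errors measured in the Lipschitz norm, we bound the asymptotic mean square error of the derivatives by a curvature integral of the solution set. In particular, the derivatives converge in $L^2$ whenever this set is polyhedral. For every solution set in $\mathbb R^d$, and for contractions of the form $kx+(1-k)u$, a generic smooth convex objective attains the bound. For semialgebraic convex minimization, the derivatives with respect to a translation of the contraction converge in $L^2$ regardless of curvature, provided that the step is constant, there are no errors, and the reciprocal weights have bounded increments.

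**MSC:** 47H05; 47H09; 47J25; 90C31

**Keywords:** regularization method; maximal monotone operator; differentiation of algorithms; metric projection; convex minimization problem

## 1 Introduction

Throughout, $C$ is a closed convex subset of a real Hilbert space $H$, the mapping $A:C\to H$ is $\beta$-inverse strongly monotone, and $B$ is a maximal monotone operator with domain in $C$. We assume that
$$S=(A+B)^{-1}(0)\neq\emptyset,$$
and write $P$ for the metric projection onto $S$ and $J_r=(I+rB)^{-1}$.

The forward-backward algorithm [1] iterates $T_r=J_r(I-rA)$, and its convergence may be only weak. Qin *et al.* [2] obtained strong convergence by inserting a contraction $f$:
$$w_n=\alpha_nf(z_n)+(1-\alpha_n)z_n,\qquad z_{n+1}=J_{r_n}(w_n-r_nAw_n+e_n).\tag{1.1}$$
Cholamjiak *et al.* [3] then showed that the parameters need not have bounded variation.

**Theorem C** [3] *Let $f:C\to C$ be a contraction, $z_0\in C$ and $\{\alpha_n\}\subset(0,1)$. Suppose that*

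(a) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(b) $0<\inf r_n\le\sup r_n<2\beta$;

(c) $\sum\|e_n\|<\infty$ *or* $\|e_n\|/\alpha_n\to0$.

*Then $z_n$ converges strongly to the unique solution of $\bar x=Pf(\bar x)$.*

The contraction decides which zero is found. In bilevel optimization, for instance, it is a gradient step for the outer objective [4]. Suppose that it depends on a parameter $\theta$. The natural way to estimate the sensitivity $D\bar x(\theta)$ is to differentiate the iterates. These derivatives are easily seen to converge *weakly* in $L^2(d\theta)$. Regularization was introduced to make weak convergence strong, so we ask:

*Does the regularization in (1.1) also make the derivatives converge strongly?*

The results on differentiated algorithms that we know of concern linearly convergent methods. Gilbert [5] treated smooth iterations whose Jacobian at the limit has spectral radius below one, and Bolte *et al.* [6] treated nonsmooth contractions. Mehmood and Ochs [7] handled forward-backward methods under partial smoothness, nondegeneracy and restricted positive definiteness. Nonisolated solutions have been treated for the Sinkhorn-Knopp algorithm [8] and for gradient flows of Morse-Bott functions [9]. These works let the problem itself depend on the parameter, which we do not. They do not cover the setting of Theorem C, where the contraction factors tend to one, the operators may be nonsmooth, and no error bound is assumed. Recent quantitative studies of anchored methods, such as [10, 11], estimate iterates and residuals rather than derivatives.

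In this paper we show that the answer is governed by the curvature of $S$. The vector $\nu=f(\bar x)-\bar x$ is normal to $S$ at $\bar x$. For $C^1$ families of $k$-contractions, with (c) imposed in the Lipschitz norm, Theorem 3.1 gives
$$\limsup_{n\to\infty}\int\|Dz_n-D\bar x\|^2\,d\theta\le\frac1{1-k}\int\langle D\bar x,D\nu\rangle\,d\theta .$$
The right side vanishes for polyhedral $S$. Theorem 3.3 shows that the bound cannot be improved for any $S\subset\mathbb R^d$. Theorem 3.5 removes the curvature term for semialgebraic convex minimization, when $\theta$ translates the contraction and the method is exact, with a constant step and regular weights. Section 4 shows that $L^2$ convergence can fail without regularization, and that it need not hold almost everywhere.

## 2 Preliminaries and lemmas

Standard facts on monotone operators and Moreau envelopes are taken from [12]. The first lemma combines inverse strong monotonicity of $A$ with firm nonexpansiveness of $J_r$; see the proof of the main theorem of [3].

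**Lemma 2.1** *Let $0<r<2\beta$ and put $b(w)=(w-T_rw)/r-Aw$, so that $b(w)\in B(T_rw)$. Then $I-rA$ is nonexpansive and, for $w,v\in C$,*
$$\|T_rw-T_rv\|^2\le\|w-v\|^2-r(2\beta-r)\|Aw-Av\|^2-r^2\|b(w)-b(v)\|^2 .$$
*In particular, $A$ takes a single value $a^*$ on $S$.*

The next lemma follows by applying Xu's lemma [13] to $(s_n-t)^+$ for $t>\limsup t_n$.

**Lemma 2.2** *Let real sequences satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n+c_n$ for large $n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$, $c_n\ge0$ and $\sum c_n<\infty$. Then $\limsup s_n\le\limsup t_n$.*

Let $\Omega\subset\mathbb R^m$ be bounded, open and convex. A Lipschitz map $y:\Omega\to H$ is differentiable almost everywhere [14, Chapter 6]. We regard $Dy=(\partial_1y,\dots,\partial_my)$ as an element of $L^2=L^2(\Omega;H^m)$, whose inner product and norm are denoted by $(\cdot,\cdot)_2$ and $\|\cdot\|_2$.

**Lemma 2.3** *If $y_n:\Omega\to H$ are uniformly Lipschitz and converge pointwise to $y$, then $Dy_n\rightharpoonup Dy$ in $L^2$.*

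*Proof* The convergence is uniform. Integration by parts gives $\int\phi\langle\partial_iy_n,h\rangle\to\int\phi\langle\partial_iy,h\rangle$ for $\phi\in C_c^\infty(\Omega)$ and $h\in H$. The functions $\phi h$ span a dense subspace of $L^2(\Omega;H)$, and $\{Dy_n\}$ is bounded. □

Let $N_S$ denote the normal cone. The set $S$ is *polyhedric* [15, 16] if
$$\overline{\mathbb R_+(S-x)\cap\nu^\perp}=\overline{\mathbb R_+(S-x)}\cap\nu^\perp\qquad\text{for all }x\in S,\ \nu\in N_S(x).$$
Examples are polyhedra, closed affine subspaces and order intervals in Lebesgue $L^2$ spaces. The following fact is implicit in the formula of Haraux and Mignot for the directional derivative of $P$.

**Lemma 2.4** *Let $S$ be polyhedric, and let $x:\Omega\to S$ and $\nu:\Omega\to H$ satisfy $\nu(\theta)\in N_S(x(\theta))$. Then $\langle\partial_ix,\partial_i\nu\rangle=0$ wherever both maps are differentiable.*

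*Proof* Fix such a point $\theta$, and let $y\in S$ satisfy $\langle\nu(\theta),y-x(\theta)\rangle=0$. The nonpositive function $\langle\nu(\cdot),y-x(\cdot)\rangle$ has a maximum at $\theta$, so at this point
$$\langle\partial_i\nu,y-x\rangle=\langle\nu,\partial_ix\rangle .$$
The choice $y=x(\theta)$ shows that the right side is zero. Hence $\partial_ix\in\overline{\mathbb R_+(S-x)}\cap\nu^\perp$, and $\partial_i\nu$ is orthogonal to a dense subset of this cone. □

Below, *definable* refers to a fixed o-minimal expansion of the real field [17]. Semialgebraic objects are definable. The last lemma is of a standard type in that theory.

**Lemma 2.5** *Let $g:(0,1)\times\mathbb R^d\to\mathbb R^l$ be definable, and suppose that $g(t,p)\to g_0(p)$ as $t\downarrow0$ for every $p$. Then, for almost every $q\in\mathbb R^d$, the map $g$ is $C^2$ at all $(t,p)$ near $(0,q)$ with $t>0$, the map $g_0$ is differentiable at $q$, and*
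$$D_pg(t,p)\to Dg_0(q)\qquad\text{as }(t,p)\to(0,q).$$

*Proof* We use three facts [17, Chapters 4 and 7]. A definable map on an open set is $C^2$ outside a relatively closed definable set of smaller dimension. A nonempty definable set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$. A definable set of dimension at most $d$ has finite fibers over almost every point of $\mathbb R^d$.

We may take $l=1$. Let $Y$ be the exceptional set of $g$. Since $\dim Y\le d$, we have $(0,q)\notin\overline Y$ for almost every $q$.

Put $\psi=\partial_{p_i}g/(1+|\partial_{p_i}g|)$ outside $Y$. Its graph has dimension $d+1$, so the part of the closure of this graph over $t=0$ has dimension at most $d$. The cluster set of $\psi$ at $(0,q)$ is therefore finite for almost every $q$. When $(0,q)\notin\overline Y$, it is also a decreasing intersection of compact connected sets, and so it is a single point. Thus $\partial_{p_i}g$ has a limit $\ell\in[-\infty,\infty]$ at $(0,q)$.

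The map $g_0$ is definable, hence differentiable at almost every $q$. Apply the mean value theorem to a difference quotient of $g(t,\cdot)$ at $q$ in the $i$th direction. Letting first $t$ and then the increment tend to zero gives $\ell=\partial_ig_0(q)$. □

## 3 Main results

From now on $A$, $B$, $\alpha_n$ and $r_n$ are independent of $\theta\in\Omega$, and (a) and (b) hold. We run (1.1) with the contraction $f(\cdot,\theta)$ under the following assumptions.

(H1) The map $f:H\times\Omega\to H$ is continuously Fréchet differentiable, $f(C\times\Omega)\subset C$, $\|D_xf\|\le k<1$, and $D_\theta f$ is bounded.

(H2) The maps $z_0:\Omega\to C$ and $e_n:\Omega\to H$ are Lipschitz, and $\varepsilon_n=\sup_\Omega\|e_n\|+\operatorname{Lip}(e_n)$ satisfies $\sum\varepsilon_n<\infty$ or $\varepsilon_n/\alpha_n\to0$.

If $z_0$ and $e_n$ do not depend on $\theta$, then (H2) is just (c). By Theorem C, $z_n\to\bar x$ pointwise on $\Omega$. We write
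$$q=f(\bar x,\cdot),\qquad\nu=q-\bar x,\qquad\nu_n=f(z_n,\cdot)-z_n .$$
Thus $\bar x=Pq$, $\nu\in N_S(\bar x)$ and $w_n=z_n+\alpha_n\nu_n$.

**Theorem 3.1** *Under* (a), (b), (H1) *and* (H2)*, the maps $z_n$ and $\bar x$ are uniformly Lipschitz, $Dz_n\rightharpoonup D\bar x$ in $L^2$, and*
$$\limsup_{n\to\infty}\|Dz_n-D\bar x\|_2^2\le\frac{\mathcal K}{1-k},\qquad\text{where }\ \mathcal K=\int_\Omega\sum_{i=1}^m\langle\partial_i\bar x,\partial_i\nu\rangle\,d\theta.\tag{3.1}$$

The integrand is nonnegative because $N_S$ is monotone. If $S$ is a convex body with $C^2$ boundary, its $i$th term is $\|\nu\|$ times the second fundamental form evaluated at $\partial_i\bar x$.

*Proof* Since $J_{r_n}$ and $I-r_nA$ are nonexpansive,
$$\|z_{n+1}(\theta)-z_{n+1}(\theta')\|\le\|w_n(\theta)-w_n(\theta')\|+\varepsilon_n|\theta-\theta'|.\tag{3.2}$$
With $M=\sup\|D_\theta f\|$, it follows that
$$\operatorname{Lip}(z_{n+1})\le\bigl(1-(1-k)\alpha_n\bigr)\operatorname{Lip}(z_n)+M\alpha_n+\varepsilon_n .$$
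By Lemma 2.2 these constants have a bound, which does not depend on $A$ or $B$. Lemma 2.3 then gives $E_n:=Dz_n-D\bar x\rightharpoonup0$. Consequently
$$s_n:=\|Dz_n\|_2^2-\|D\bar x\|_2^2=\|E_n\|_2^2+o(1).\tag{3.3}$$

For later use we prove a more general statement. Suppose that, for some $\sigma\ge0$,
$$\|Dz_{n+1}\|_2^2\le\|Dw_n\|_2^2-2\sigma\alpha_n+o(\alpha_n)+O(\varepsilon_n).\tag{3.4}$$
We claim that
$$\limsup_{n\to\infty}\|E_n\|_2^2\le\frac{\mathcal K-\sigma}{1-k}.\tag{3.5}$$
By (3.2), $\|\partial_iz_{n+1}\|\le\|\partial_iw_n\|+\varepsilon_n$ almost everywhere. So (3.4) always holds with $\sigma=0$, and the claim implies the theorem.

Let $R$ be the operator on $L^2$ given by pointwise multiplication by $D_xf(\bar x(\theta),\theta)$. Its norm is at most $k$. The derivatives of $f$ at $(z_n(\theta),\theta)$ converge boundedly and pointwise to those at $(\bar x(\theta),\theta)$. By the chain rule and dominated convergence,
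$$\|D\nu_n-D\nu+(I-R)E_n\|_2\to0 .$$
Since $E_n\rightharpoonup0$, we obtain
$$\begin{aligned}(D\nu_n,Dz_n)_2&=\bigl(D\nu-(I-R)E_n,\;D\bar x+E_n\bigr)_2+o(1)\\&=\mathcal K-\bigl((I-R)E_n,E_n\bigr)_2+o(1)\\&\le\mathcal K-(1-k)s_n+o(1).\end{aligned}$$
Moreover, $\|Dw_n\|_2^2=\|Dz_n\|_2^2+2\alpha_n(D\nu_n,Dz_n)_2+O(\alpha_n^2)$. Substituting into (3.4) yields
$$s_{n+1}\le\bigl(1-2(1-k)\alpha_n\bigr)s_n+2\alpha_n\bigl(\mathcal K-\sigma+o(1)\bigr)+O(\varepsilon_n).$$
Lemma 2.2 applies under either alternative in (H2). Together with (3.3), it gives (3.5). □

**Corollary 3.2** *If, in addition, $S$ is polyhedric, then $Dz_n\to D\bar x$ in $L^p$ for every $p<\infty$.*

*Proof* Lemma 2.4 gives $\mathcal K=0$, and the derivatives are uniformly bounded. □

This is in the spirit of Visintin's principle [18] that weak convergence to an extreme value is strong. Here the constraint that becomes extremal is supplied asymptotically by the recursion for $s_n$.

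We turn to sharpness. For a nonempty closed convex set $S\subset\mathbb R^d$, let $\mathcal F_S$ consist of the convex functions $F:\mathbb R^d\to[0,\infty)$ that vanish on $S$ and have a $(1/\beta)$-Lipschitz gradient. Such gradients are $\beta$-inverse strongly monotone by the Baillon-Haddad theorem. With locally uniform convergence of gradients, $\mathcal F_S$ is a compact metrizable space by the Arzelà-Ascoli theorem. The use of Baire category to produce extremal derivatives goes back to Cellina [19].

**Theorem 3.3** *Let $H=C=\mathbb R^d$, let $S$ be any nonempty closed convex set, and let $f(x,\theta)=kx+(1-k)u(\theta)$, where $0\le k<1$ and $u$ is $C^1$ and Lipschitz. Fix $\alpha_n$, $r_n$, $z_0$ and $e_n$ satisfying* (a), (b) *and* (H2)*. Then every $F$ in a dense $G_\delta$ subset of $\mathcal F_S$ satisfies $\arg\min F=S$, and the iterates with $A=\nabla F$ and $B=0$ give equality in* (3.1).

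*Proof* The set $\mathcal F^0=\{F\in\mathcal F_S:\arg\min F=S\}$ is a $G_\delta$, because it is defined by positivity of $F$ on countably many compact sets. It is dense, because it contains $(1-t)F+t\operatorname{dist}(\cdot,S)^2/(2\beta)$ for all $F\in\mathcal F_S$ and $0<t\le1$.

For $F\in\mathcal F^0$ we have $\bar x=Pu$ and $\nu=(1-k)(u-\bar x)$. Hence
$$\frac{\mathcal K}{1-k}=\mathcal E-\|D\bar x\|_2^2,\qquad\text{where }\mathcal E=(D\bar x,Du)_2 .\tag{3.6}$$
Write $z_n^F$ for the iterates, and define
$$U_j=\bigl\{F\in\mathcal F_S:\ \|Dz_n^F\|_2^2>\mathcal E-1/j\ \text{ for some }n\ge j\bigr\}.$$
For fixed $n$ and $\theta$, the point $z_n^F(\theta)$ depends continuously on $F$. By Lemma 2.3, $F\mapsto\|Dz_n^F\|_2$ is lower semicontinuous. Thus $U_j$ is open.

We next show that $U_j$ is dense. Let $F\in\mathcal F^0$. Since its gradient is $(1/\beta)$-Lipschitz, $F$ is a Moreau envelope [12, Chapter 18]:
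$$F(x)=\min_y\Bigl\{g(y)+\frac1{2\beta}\|x-y\|^2\Bigr\}$$
for a proper lower semicontinuous convex function $g$. Necessarily $g\ge0$ and $\{g=0\}=S$. Write $g=\sup_i\ell_i$ with $\ell_i$ affine, and let $F_i$ be the envelope of $\max\{0,\ell_1,\dots,\ell_i\}$.

The functions $F_i$ belong to $\mathcal F_S$ and increase pointwise to $F$. By compactness, $F_i\to F$ in $\mathcal F_S$. The sets $S_i=\arg\min F_i$ are polyhedra that decrease to $S$, so $x_i:=P_{S_i}u\to\bar x$ pointwise. Corollary 3.2 and Lemma 2.4, applied to $S_i$, give
$$\lim_{n\to\infty}\|Dz_n^{F_i}\|_2^2=\|Dx_i\|_2^2=(Dx_i,Du)_2 .$$
By Lemma 2.3 the right side tends to $\mathcal E$ as $i\to\infty$. Hence $F_i\in U_j$ for large $i$, and $U_j$ is dense.

By Baire's theorem, $\mathcal F^0\cap\bigcap_jU_j$ is a dense $G_\delta$. Its elements satisfy $\limsup\|Dz_n^F\|_2^2\ge\mathcal E$. In view of (3.3) and (3.6), this is the reverse of (3.1). □

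We call $f$ a *translation family* if $H=C=\mathbb R^d$, $m=d$ and $f(x,\theta)=f_0(x)+\theta$, where $f_0$ is a $C^1$ contraction. When $f_0=0$, we are differentiating with respect to the anchor. For a translation family, $\theta=(I-f_0\circ P)(q(\theta))$. Lipschitz self-maps of $\mathbb R^d$ preserve null sets, so
$$q^{-1}(Z)\text{ is null whenever }Z\subset\mathbb R^d\text{ is null}.\tag{3.7}$$

**Corollary 3.4** *Fix parameters satisfying* (a) *and* (b)*. For a nonempty closed convex set $S\subset\mathbb R^d$, the following are equivalent:*

(i) *$Dz_n\to D\bar x$ in $L^2$ for all $A$, $B$ with solution set $S$, all $\Omega$, all translation families and all data satisfying* (H2);

(ii) *$DP(p)$ is an orthogonal projection for almost every $p\in\mathbb R^d$.*

*Proof* The map $P$ is the nonexpansive gradient of a convex function. Hence $DP$ is almost everywhere symmetric, with eigenvalues in $[0,1]$. By (3.7) and the chain rule,
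$$\mathcal K=\int_\Omega\sum_i\bigl\langle\bigl(DP(q)-DP(q)^2\bigr)\partial_iq,\partial_iq\bigr\rangle\,d\theta .$$
So (ii) implies (i) by Theorem 3.1. Conversely, (i) and Theorem 3.3 with $f(x,\theta)=\theta$ give $\int_\Omega\operatorname{tr}\bigl(DP-(DP)^2\bigr)=0$ for every $\Omega$, which is (ii). □

Theorem 3.3 exploits objectives that imitate polyhedral ones at infinitely many scales. For definable objectives and regular parameters, we now show that each forward-backward step shortens the derivative enough to cancel $\mathcal K$.

**Theorem 3.5** *Let $A=\nabla F$ and $B=\partial G$ on $\mathbb R^d$, with $S\ne\emptyset$. Here $F$ is convex with $(1/\beta)$-Lipschitz gradient, $G$ is proper, lower semicontinuous and convex, and both are definable. Let $f$ be a translation family and let $z_0$ be Lipschitz. Suppose that $r_n=r\in(0,2\beta)$, that $e_n=0$, that* (a) *holds, and that*
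$$\sup_n\Bigl|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Bigr|<\infty.\tag{3.8}$$
*Then $Dz_n\to D\bar x$ in $L^p$ for every $p<\infty$.*

Condition (3.8) holds for $\alpha_n=c(n+1)^{-s}$ with $0<c<1$ and $0<s\le1$. This includes the weights in the numerical example of [3].

*Proof* Write $T=T_r$. Subtracting $\langle a^*,\cdot\rangle$ from $F$ and adding it to $G$ does not change $T$. After adding constants, we may therefore assume that $F,G\ge0$ and that $F$, $G$ and $A$ vanish on $S$. By (3.5), it suffices to prove (3.4) with $\sigma=\mathcal K$.

*Step 1. For each fixed $\theta$, the vector $d_n=(z_{n+1}-z_n)/\alpha_n$ tends to zero.*

Put $\tau_n=1+\|d_n\|$, $a_n=Aw_n$ and $b_n=b(w_n)\in\partial G(z_{n+1})$. Then $a_n\to0$ and
$$r(a_n+b_n)=w_n-z_{n+1}=\alpha_n(\nu_n-d_n).$$
By (3.8), $\alpha_{n+1}=\alpha_n+O(\alpha_n^2)$. Also $\|\nu_{n+1}-\nu_n\|\le2\alpha_n\|d_n\|$. Hence
$$w_{n+1}-w_n=\alpha_nd_n+O(\alpha_n^2)\tau_n.\tag{3.9}$$

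Let $\Phi_n=F(w_n)+G(z_n)$ for $n\ge1$, and let $c=1/r-1/(2\beta)>0$. The descent inequality for $F$ and the subgradient inequality for $G$ give
$$\begin{aligned}\Phi_{n+1}-\Phi_n&\le\langle a_n,w_{n+1}-w_n\rangle+\frac{\|w_{n+1}-w_n\|^2}{2\beta}+\langle b_n,z_{n+1}-z_n\rangle\\&=-c\alpha_n^2\|d_n\|^2+\frac{\alpha_n}r\langle\nu,z_{n+1}-z_n\rangle+o(\alpha_n^2)\tau_n^2 .\end{aligned}$$
Convexity and $F(\bar x)=G(\bar x)=0$ also give
$$0\le\Phi_{n+1}\le\langle a_{n+1},w_{n+1}-w_n\rangle+\langle a_n,w_n-z_{n+1}\rangle+\langle a_n+b_n,z_{n+1}-\bar x\rangle=o(\alpha_n)\tau_n .$$

Set $h_n=\Phi_n/\alpha_n-\langle\nu,z_n-\bar x\rangle/r$. The last two estimates and (3.8) show that $h_{n+1}=o(1)\tau_n$ and, for large $n$,
$$h_{n+1}\le h_n-c\alpha_n\|d_n\|^2+o(\alpha_n)\tau_n^2\le h_n-\frac c2\alpha_n\|d_n\|^2+o(\alpha_n).\tag{3.10}$$
Since $\alpha_nh_{n+1}=o(\alpha_n)\tau_n$, the same estimate holds with $(1+\alpha_n)h_{n+1}$ on the left. Lemma 2.2, with $\gamma_n=\alpha_n/(1+\alpha_n)$, gives $\limsup h_n\le0$. As $\Phi_n\ge0$ and $z_n\to\bar x$, we conclude that $h_n\to0$.

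Nonexpansiveness of $T$ and (3.9) imply $\|d_{n+1}\|\le\|d_n\|+O(\alpha_n)\tau_n$. So for each $\delta>0$ there is $M_\delta>0$ such that, for large $n$,
$$\|d_{n+1}\|^2\le\|d_n\|^2+\alpha_n\bigl(M_\delta\|d_n\|^2+\delta\bigr).$$
By (3.10) and $h_n\to0$, the sequence $v_n=\|d_n\|^2+2(M_\delta+1)h_n/c$ satisfies
$$v_{n+1}\le(1-\alpha_n)v_n+\alpha_n\bigl(\delta+o(1)\bigr).$$
Hence $\limsup\|d_n\|^2\le\delta$, which proves Step 1.

*Step 2. Coordinates near the iterates.*

Let $W_t=(I+t^{-1}(I-T))^{-1}$. This is a resolvent of the maximal monotone operator $I-T$, so $W_tp\to Pp$ as $t\downarrow0$ [12, Chapter 23]. For $w=W_tp$, Lemma 2.1 gives
$$r(2\beta-r)\|Aw\|^2\le\|w-Pp\|^2-\|Tw-Pp\|^2\le2t\|w-Pp\|\,\|p-w\|=o(t).$$
Thus Lemma 2.5 applies to
$$g(t,p)=\bigl(W_tp,\ t^{-1/2}AW_tp\bigr),\qquad g_0(p)=(Pp,0).$$
By (3.7), its conclusion holds at $q(\theta)$ for almost every $\theta$. Fix such a $\theta$ at which $\bar x$ and all the $z_n$ are differentiable.

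Put $p_n=w_n+(w_n-Tw_n)/\alpha_n=w_n+\nu_n-d_n$. Then $w_n=W_{\alpha_n}p_n$, and $p_n\to q$ by Step 1. For large $n$, the map $g(\alpha_n,\cdot)$ is therefore $C^2$ near $p_n$. Since $W_{\alpha_n}$ has a Lipschitz inverse, it is a local $C^2$ diffeomorphism there. It follows that $T$, $A$ and $b$ are $C^2$ near $w_n$.

*Step 3. The loss of length in one step.*

Put $L=DT(w_n)$, $Q=rDA(w_n)$ and $N=rDb(w_n)$, so that $I-L=Q+N$. The matrix $Q$ is symmetric. The inequalities
$$\langle b(w),Tv-Tw\rangle\le G(Tv)-G(Tw)\le\langle b(v),Tv-Tw\rangle$$
show that $\nabla(G\circ T)=(DT)^{*}b$ near $w_n$. Symmetry of the second derivatives of $G\circ T$ and of $T$ then gives $\langle N\xi,L\eta\rangle=\langle L\xi,N\eta\rangle$ for all $\xi,\eta$.

Consider the symmetric form $[\xi,\eta]=\langle\xi,\eta\rangle-\langle L\xi,L\eta\rangle$. It equals $\langle(I-L)\xi,\eta\rangle+\langle L\xi,(Q+N)\eta\rangle$, so the two symmetries yield
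$$[\xi,\eta]=2\langle(I-L)\xi,\eta\rangle-\langle N\xi,(Q+N)\eta\rangle-\langle(Q+N)\xi,Q\eta\rangle.\tag{3.11}$$
Lemma 2.1, applied to nearby points, gives
$$[\eta,\eta]\ge c_0\bigl(\|Q\eta\|^2+\|N\eta\|^2\bigr),\qquad c_0=\min\{1,2\beta/r-1\}>0.\tag{3.12}$$

Fix $i$ and let a prime denote $\partial_i$ at $\theta$. Choose
$$\xi=DW_{\alpha_n}(p_n)q',\qquad\eta=w_n'-\xi .$$
By Step 2, $\xi\to DP(q)q'=\bar x'$ and $Q\xi=o(\sqrt{\alpha_n})$. Differentiating the equation that defines $W_{\alpha_n}$ gives
$$(I-L)\xi=\alpha_n(q'-\xi)=\alpha_n\bigl(\nu'+o(1)\bigr).$$
Hence also $N\xi=o(\sqrt{\alpha_n})$. Finally, $\eta=z_n'-\bar x'+o(1)$ is bounded. By (3.11),
$$\begin{aligned}{}[\xi,\xi]&=2\alpha_n\langle\nu',\bar x'\rangle+o(\alpha_n),\\ [\xi,\eta]&=2\alpha_n\langle\nu',z_n'-\bar x'\rangle+o(\alpha_n)+o(\sqrt{\alpha_n})\bigl(\|Q\eta\|+\|N\eta\|\bigr).\end{aligned}$$
In the expansion of $[\xi+\eta,\xi+\eta]$, the last term is absorbed by (3.12) at the cost of $o(\alpha_n)$. Since $z_{n+1}'=Lw_n'$, we obtain
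$$\frac{\|w_n'\|^2-\|z_{n+1}'\|^2}{\alpha_n}\ge2\langle\nu',\bar x'\rangle+4\langle\nu',z_n'-\bar x'\rangle-\rho_n(\theta),\qquad\rho_n(\theta)\to0.\tag{3.13}$$

*Step 4. Integration.*

Let $\rho_n(\theta)$ be the least nonnegative number for which the inequality in (3.13) holds. It is measurable and tends to zero almost everywhere. It is also uniformly bounded, because the left side is nonnegative and the inner products are uniformly bounded. Hence $\int_\Omega\rho_n\to0$.

Integrate (3.13) and sum over $i$. The second inner product contributes $o(1)$, since $Dz_n\rightharpoonup D\bar x$. This proves (3.4) with $\sigma=\mathcal K$, and hence convergence in $L^2$. The uniform Lipschitz bound extends it to every finite $p$. □

**Remark 3.6** Theorems 3.1 and 3.3 allow all the steps and weights of Theorem C. We do not know whether Theorem 3.5 holds in that generality, or for definable monotone operators that are not subdifferentials.

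## 4 Applications and examples

The following criterion makes Corollary 3.2 easy to apply.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, let $H=\mathbb R^d$. Suppose that $A$ is real analytic and $\beta$-inverse strongly monotone on all of $\mathbb R^d$, and that every set $B^{-1}(v)$ is a polyhedron. Then $Dz_n\to D\bar x$ in $L^p$ for every $p<\infty$.*

*Proof* By Lemma 2.1, $S=A^{-1}(a^*)\cap B^{-1}(-a^*)$. The set $A^{-1}(a^*)$ is convex, since $A$ is maximal monotone. By analyticity it contains the line through any two of its points, so it is an affine subspace. Thus $S$ is a polyhedron. □

### 4.1 Variational inequality problem

For $B=N_C$ we have $J_r=P_C$, and $S$ is the solution set of the variational inequality for $A$ on $C$. Theorem 4.1 covers analytic inverse strongly monotone operators over polyhedra. Corollary 3.2 also covers every problem with a unique solution. Even in that case, the regularization cannot be dropped.

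**Example 4.2** *There are a closed convex cone $C\subset\mathbb R^3$, a $1$-inverse strongly monotone $A$ with $S=\{0\}$, and an affine map $x_0:(0,1)\to C$ such that the iterates $x_{n+1}=P_C(x_n-Ax_n)$ satisfy $\|x_n'\|\ge c>0$ almost everywhere, for all $n$.*

We fold a segment repeatedly, using two known devices: turning a vector by many nearby projections, as in [20], and extending a map from prescribed orbits, as in [21].

Start with $y_0(\theta)=(\theta,0)\in\mathbb R^2$. At the beginning of stage $j\ge1$, the curve lies in a segment of length $2^{1-j}$ with midpoint $c_j$. Put $N_j=(j+1)^2$ and $\phi_j=\pi/(2N_j)$. Consider the wedges with vertex $c_j$, a common axis perpendicular to the segment, and half-angles $\pi/2-i\phi_j$ for $i=1,\dots,N_j$. Projecting onto them in turn defines the next $N_j$ curves $y_n$.

Each projection multiplies the speed by $\cos\phi_j$. The last wedge is a ray, so the stage ends in a segment of length $2^{-j}$ with endpoint $c_j$. Almost everywhere,
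$$\|y_n'\|\ge c:=\prod_{j\ge1}\Bigl(1-\frac{\pi^2}{8N_j}\Bigr)>0 .$$
Translate the plane so that $\lim c_j=0$. During stage $j$ we have $\|y_n\|\le2^{1-j}$ and $n\le(j+1)^3$. Hence $\|y_n\|\le\mu_n:=4\cdot2^{-n^{1/3}}$.

For a constant $\Lambda>0$, put $x_n(\theta)=(\Lambda/(n+1),y_n(\theta))$, and define $V$ on these curves by $Vx_n(\theta)=x_{n+1}(\theta)$. We check that
$$\langle Vx-V\tilde x,(x-Vx)-(\tilde x-V\tilde x)\rangle\ge0 .$$
On a single curve, this is firm nonexpansiveness of a projection. On curves with indices $n<n'$, the first coordinate contributes at least $2\Lambda^2(n+3)^{-5}$, and the others contribute at least $-8\mu_n^2$. So the inequality holds if $\Lambda$ is large. We also take $\Lambda$ so large that all the curves lie in $C=\{(s,y):\|y\|\le s\}$.

Kirszbraun's theorem, applied to $2V-I$, extends $V$ to a firmly nonexpansive map of $\mathbb R^3$. Let $A=I-V$. Then $x_{n+1}=P_C(x_n-Ax_n)$, and $A0=0$ by continuity.

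If $x=(s,y)\in S$, then $Ax=0$ by Lemma 2.1, so $\langle Ax_n,x_n-x\rangle\ge0$. Since $x_n\to0$ and $Ax_n/\|Ax_n\|\to(1,0,0)$, we get $s\le0$. Hence $x=0$, as required.

Thus the unregularized curves shrink to a point while their lengths stay above $c$. If (1.1) is run with $f(x,\theta)=z_0(\theta)=x_0(\theta)$, the lengths tend to zero by Corollary 3.2.

### 4.2 Convex minimization problem

Let $A=\nabla F$ and $B=\partial G$ on $\mathbb R^d$. Theorem 4.1 applies when $F$ is a least squares or logistic loss and $G$ is polyhedral, for example the $\ell_1$ norm. It also applies to the group lasso with disjoint groups, where each nonempty set $B^{-1}(v)$ is a product of points and rays. Neither uniqueness nor strict complementarity is needed.

When $S$ is curved, the outcome depends on the objective.

**Example 4.3** On the space of symmetric $2\times2$ matrices, let $F(X)=\frac12(\operatorname{tr}X-2)^2$ and let $G$ be the nuclear norm. Then
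$$S=\{X\succeq0:\operatorname{tr}X=1\},$$
which is a disc. The data are semialgebraic, so the derivatives with respect to the anchor converge under the parameter conditions of Theorem 3.5.

Now take anchors whose component in the plane of the disc lies at $\lambda>1$ radii from its center. There $DP$ has eigenvalues $1/\lambda$, $0$ and $0$. Let $\Omega$ consist of such anchors. By Theorem 3.3, a generic smooth convex objective with the same minimizers gives
$$\limsup_{n\to\infty}\|Dz_n-DP\|_2^2=\int_\Omega\Bigl(\frac1\lambda-\frac1{\lambda^2}\Bigr)d\theta .$$
If $\lambda>2$ on $\Omega$, this exceeds $\|DP\|_2^2$. The error is then larger than the derivative being estimated.

Finally, Corollary 3.2 cannot be strengthened to convergence almost everywhere.

**Example 4.4** Let $H=\mathbb R$ and $B=0$. Let $A$ be odd, equal to $8^{-j-1}$ on $I_j=[2^{-j},3\cdot2^{-j-1}]$ for $j\ge1$, affine between these intervals, and constant on $[1/2,\infty)$. Then $A$ is nondecreasing and $1$-Lipschitz, $0<Ax\le x^3$ for $x>0$, and $S=\{0\}$.

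Take $r_n=1$, $e_n=0$, $\alpha_n=(n+2)^{-1/2}$ and $f(x,\theta)=z_0(\theta)=\theta\in(1,2)$. Fix $\theta$ at which all the $z_n$ are differentiable. We have
$$|z_{n+2}-z_{n+1}|\le|w_{n+1}-w_n|\le(1-\alpha_{n+1})|z_{n+1}-z_n|+O(\alpha_n^3).$$
Dividing by $\alpha_{n+1}^2$ and applying Lemma 2.2 shows that these increments are $O(\alpha_n^2)$. Therefore $Aw_n=w_n-z_{n+1}=\alpha_n(\theta+o(1))$. For large $n$ it follows that $w_n>0$ and $\alpha_n\le w_n^3$, and so
$$|w_{n+1}-w_n|=O(\alpha_nw_n^3).$$

Since $w_n\to0$, the sequence crosses $I_j$ for every large $j$. It does so during a run of consecutive indices with $w_n\in\operatorname{int}I_j$, over which $\sum\alpha_n$ is at least a fixed positive multiple of $4^j$. During such a run, $1-z_{n+1}'=(1-\alpha_n)(1-z_n')$. As $|z_n'|\le1$, we conclude that
$$\limsup_{n\to\infty}z_n'(\theta)=1\quad\text{for almost every }\theta,$$
although $z_n'\to0$ in $L^p$ for every $p<\infty$.
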